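# Gaussian Randomization with Subspace Search Is Optimal for Average-Utility Robust Multicast Beamforming under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust multicast beamformers for cognitive radio (CR) networks are commonly obtained by solving a semidefinite program (SDP) and drawing Gaussian vectors from its solution. We ask whether any efficient method has a better worst-case guarantee. We allow arbitrarily many transmit antennas and receivers, norm-bounded channel errors and a hard power budget. The numbers of multicast groups, receive antennas and receiver types are fixed, and the average channel gain is normalized. Performance is measured by averaging arbitrary bounded continuous utilities over the receivers. We give an algorithm that solves a constant number of SDPs, draws Gaussian samples and searches subspaces of constant dimension. Under the randomized exponential time hypothesis, it matches every guarantee of every polynomial-time algorithm, up to an arbitrarily small additive loss. The key step shows that it is hard to tell whether some beamformer approximately produces a prescribed distribution of received signals, or every beamformer produces a nearly Gaussian one. For the single-group problem with a constraint at every receiver, we also show that a Gaussian sample robustly serves an expected fraction $1/e$ of the secondary receivers of a feasible instance, and that improving this constant at the optimal mean power is NP-hard.**

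***Index Terms*—Robust multicast beamforming, cognitive radio, semidefinite relaxation, Gaussian randomization, hardness of approximation.**

## I. Introduction

Multicast beamforming is NP-hard, and its standard treatment is SDP relaxation followed by Gaussian randomization [2]. The method has been carried over to several groups [3] and to spectrum sharing [4]. Huang, Li, Ma and Zhang [1] applied it to CR networks with multi-antenna receivers and norm-bounded channel errors. Their design combines a search over the transmit power, an SDP and Gaussian sampling. They proved that the relaxation is tight for three receivers and at least three transmit antennas, tested larger networks by simulation, and left the robust multi-group design for future work.

For larger networks, the usual analysis compares the randomized beamformer with the SDP value; see [5], and [6] for uncertain primary channels. A large gap limits only the relaxation under study. It leaves open whether a stronger relaxation, another rounding rule or successive convex approximation [7] has a better guarantee. The question also returns with each new criterion, such as the number of admitted receivers [8].

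We answer it simultaneously for all criteria obtained by averaging bounded continuous utilities over the receivers. The setting is that of Section II: normalized channels, and fixed numbers of groups, receive antennas and receiver types. Theorem 3.1 characterizes the guarantees attainable in polynomial time, up to an arbitrarily small additive error and assuming the randomized exponential time hypothesis (ETH). They are attained by an algorithm with the three ingredients of [1], in which the scalar search becomes a search over subspaces of constant dimension. The converse rests on Lemma 3.3. It hides a prescribed signal distribution in a network that cannot be efficiently distinguished from one where *every* beamformer sees nearly Gaussian fading.

The closest earlier results come from complexity theory. Raghavendra [9] proved, under the unique games conjecture, that one SDP is optimal for every constraint satisfaction problem over a finite alphabet. The rounding in [10] uses a few Gaussian projections and exhaustive search. For continuous variables, Gaussian rounding is known to be optimal for particular norms and concave means [11]–[13]. Those reductions allow a vector to spread its power unevenly among blocks, so they yield mixtures of Gaussian laws. Mixtures do not suffice here, because the power budget and the channel errors involve the total power. Excluding concentrated vectors is also the issue in the subspace distortion problem [14].

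We start instead from the hardness of optimizing over product states [15], which was used in [16] to show that fourth moments of projections are hard to maximize. We control the entire distribution, for an arbitrary planted law. For this we combine the Hermite expansion of a symmetric partition with the mechanism behind the fourth moment theorem [17]. Lower bounds for finding non-Gaussian projections of random data are known for statistical query algorithms [18]; ours are worst-case bounds for all algorithms. Our subspace enlargement is an energy increment argument, related to the reweighting in [19].

The main theorem concerns averages over receivers, not the minimum over them. The constants in its running time are large, and we make no claim of practical speed.

Section II sets up the problem, and Section III presents the algorithm and its optimality. Section IV derives explicit thresholds, including two for the problem of [1]. Section V concludes, and the longer proofs are in the Appendix.

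## II. System Model and Problem Formulation

A secondary transmitter with $N$ antennas sends $G$ independent unit-power streams through a beamforming matrix $X\in\mathbb C^{N\times G}$. There are $M$ receivers, divided into a secondary set $\mathcal M_s$ and a primary set $\mathcal M_p$. Receiver $m$ has channel $H_m+\Delta_m\in\mathbb C^{N\times r}$, where $H_m$ is known and $\|\Delta_m\|\le\epsilon_m$. Receivers with fewer than $r$ antennas can be included by padding. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm.

For $G=1$ and $X=w$, it is shown in [1] that robust power minimization takes the form

$$
\begin{aligned}
\min_w\quad&\|w\|^2\\
\text{s.t.}\quad&\|H_m^Hw\|-\epsilon_m\|w\|\ge\sigma_m\sqrt{\tau_m},&&m\in\mathcal M_s,\\
&\|H_m^Hw\|+\epsilon_m\|w\|\le\sqrt{\eta_m},&&m\in\mathcal M_p,
\end{aligned}\tag{1}
$$

with noise powers $\sigma_m^2$, SNR targets $\tau_m$ and interference limits $\eta_m$.

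For general $G$, put $Y_m=H_m^HX$ and $S=X^HX$. By the polar decomposition of $X$, the possible effective channels $(H_m+\Delta_m)^HX$ form the set

$$\{Y_m+\Delta S^{1/2}:\ \Delta\in\mathbb C^{r\times G},\ \|\Delta\|\le\epsilon_m\}.$$

Worst-case SINRs, rates and interference powers are therefore continuous functions of $(Y_m,S)$.

Each receiver has a *type* $\theta_m$ from a finite set $\Theta$, which records its role, group, noise power, threshold and error radius. A *utility* is a bounded continuous map

$$u:\Theta\times\mathbb C^{r\times G}\times\mathbb C^{G\times G}\to\mathbb R^J,$$

and the *performance vector* of $X$ is

$$U(X)=\frac1M\sum_{m=1}^M u(\theta_m,H_m^HX,X^HX).\tag{2}$$

Its coordinates may record the average capped worst-case rate in each group, the transmit power, or smoothed fractions of served and of disturbed receivers.

We fix $r,G,\Theta,J$ and $u$, while $N$ and $M$ are part of the input. The power budget and the channel normalization are

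$$\|X\|\le1,\qquad \frac1M\sum_{m=1}^M H_mH_m^H\preceq I.\tag{3}$$

Every network can be scaled to satisfy (3). Since $u$ is fixed, accuracy is then measured relative to the largest achievable average received power.

Let $\mathcal P,\mathcal Q\subseteq\mathbb R^J$. An algorithm *meets the specification* $(\mathcal P,\mathcal Q)$ if the following holds on every normalized instance. Whenever some $X^\star$ with $\|X^\star\|\le1$ has $U(X^\star)\in\mathcal P$, the algorithm returns, with probability at least $2/3$, an $X$ with $\|X\|\le1$ and $U(X)\in\mathcal Q$. We write $\mathcal P^\delta$ for the open $\delta$-neighborhood of $\mathcal P$.

We use randomized ETH in the following form [20]: no randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$.

For readability, SDP solutions, eigenvectors and Gaussian samples are treated as exact. In Section III, inverse-polynomial accuracy suffices. All variables are polynomially bounded, all estimates have slack, and each eigenvalue cutoff may be moved by a factor of two to lie in a spectral gap.

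## III. An Optimal Algorithm for the Robust Beamforming Problem

### A. Gaussian models and the main theorem

A *Gaussian copy* of a centered random matrix $Z$ is a centered random matrix whose real and imaginary parts are jointly Gaussian, with the same covariance as those of $Z$.

A *model* consists of the following data:

- integers $n_0\ge0$ and $0\le n_1\le G$;
- a finite list of triples $(\theta_i,F_i,Z_i)$, where $F_i\in\mathbb C^{r\times n_0}$ and $Z_i$ is a centered square-integrable random matrix in $\mathbb C^{r\times n_1}$;
- matrices $X_0\in\mathbb C^{n_0\times G}$ and $X_1\in\mathbb C^{n_1\times G}$.

With expectations including a uniform choice of $i$, we require

$$\mathbb E F_i^HF_i\preceq I,\qquad \mathbb E Z_i^HZ_i\preceq I,\qquad\|X_0\|^2+\|X_1\|^2\le1.\tag{4}$$

The *planted vector* of the model is

$$\mathbb E\,u\big(\theta_i,\ F_iX_0+Z_iX_1,\ X_0^HX_0+X_1^HX_1\big).\tag{5}$$

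Put $\ell=2G^2$, and let $\Gamma_{i1},\dots,\Gamma_{i\ell}$ be independent Gaussian copies of $Z_i$. The *Gaussian vectors* of the model are

$$\mathbb E\,u\Big(\theta_i,\ F_iC_0+\sum_{j=1}^\ell\Gamma_{ij}C_j,\ \sum_{j=0}^\ell C_j^HC_j\Big),\tag{6}$$

where $C_0\in\mathbb C^{n_0\times G}$, $C_1,\dots,C_\ell\in\mathbb C^{n_1\times G}$ and $\sum_{j=0}^\ell\|C_j\|^2\le1$.

A model is thus a network whose channels have a visible part $F_i$ and a hidden part $Z_i$. In (6), the hidden part is replaced by Gaussian fading and the transmitter may choose a new beamformer. We call $(\mathcal P,\mathcal Q)$ *Gaussian-attainable* if every model with planted vector in $\mathcal P$ has a Gaussian vector in $\mathcal Q$.

*Theorem 3.1:* In the setting of Section II, fix $\mathcal P,\mathcal Q\subseteq\mathbb R^J$ and $\delta>0$. Run Algorithm 1 below with a sufficiently small constant $\alpha=\alpha(u,\delta)$.

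1) If $(\mathcal P^\delta,\mathcal Q)$ is Gaussian-attainable, then Algorithm 1 meets $(\mathcal P,\mathcal Q^\delta)$ in polynomial time.

2) Assume randomized ETH. If $(\mathcal P,\mathcal Q^\delta)$ is not Gaussian-attainable, then no polynomial-time algorithm meets $(\mathcal P^\delta,\mathcal Q)$.

Consequently, under randomized ETH, if any polynomial-time algorithm meets $(\mathcal P^{2\delta},\mathcal Q)$, then Algorithm 1, run with goal set $\mathcal Q^\delta$, meets $(\mathcal P,\mathcal Q^{2\delta})$.

For a scalar utility, let $s(c)$ be the infimum of the largest Gaussian value over all models with planted value at least $c$. Wherever $s$ is finite and continuous, the theorem identifies $s(c)$ as the exact threshold for what can be guaranteed efficiently when the optimum is at least $c$.

In (2), (5) and (6), the second argument of $u$ has mean square at most one. Approximating $u$ on a large ball by a bounded Lipschitz function therefore changes all these vectors by a uniformly small amount. After rescaling, we may and do assume that $\|u\|\le1$ and that $u$ is 1-Lipschitz in each matrix argument.

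### B. A randomized algorithm with subspace search

Let $[X]$ be the real vector listing the real and imaginary parts of $X$. Define real matrices $A_m$ and a linear map $\mathcal S$ by

$$A_m[X]=[H_m^HX],\qquad\mathcal S([X][X]^T)=X^HX.$$

For a subspace $\mathcal U\subseteq\mathbb C^N$, let $\mathcal U^G$ be the space of $N\times G$ matrices with columns in $\mathcal U$. An *$\alpha$-grid* of a ball centered at zero is a finite subset such that every point of the ball lies within $\alpha$ of a grid point of no larger norm. Rounding toward zero on a cubic lattice provides one.

Let $\mathcal Z$ be an $\alpha/(2\sqrt M)$-grid of the ball of radius $\sqrt M$ in $\mathbb C^{r\times G}$. It has polynomial size. Given $\mathcal U$ and guesses $\hat X\in\mathcal U^G$, $\hat S\in\mathbb C^{G\times G}$ and $v\in\mathbb R^J$, consider

$$
\begin{aligned}
\min\quad&\|W\|^2\\
\text{s.t.}\quad&W\succeq\bar x\bar x^T,\quad\operatorname{tr}W\le1-\|\hat X\|^2,\quad\operatorname{range}W\subseteq[(\mathcal U^\perp)^G],\\
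&\|\hat X^H\hat X+\mathcal S(W)-\hat S\|\le3\alpha,\\
&\|\mathbb E_{\mu_m}[Z]-A_m\bar x\|\le\alpha,\quad\forall m,\\
&\|\mathbb E_{\mu_m}[Z][Z]^T-A_mWA_m^T\|\le\alpha,\quad\forall m,\\
&\Big\|\frac1M\sum_m\mathbb E_{\mu_m}u(\theta_m,H_m^H\hat X+Z,\hat S)-v\Big\|\le4\alpha.
\end{aligned}\tag{7}
$$

The variables are $\bar x$, $W$ and probability distributions $\mu_m$ on $\mathcal Z$. Problem (7) can be written as an SDP of polynomial size. Here $\bar x$ and $W$ stand for the first two moments of the part of the beamformer outside $\mathcal U$, and $\mu_m$ describes what receiver $m$ sees of that part.

---

**Algorithm 1** Gaussian randomization with subspace search

**Input:** $(\theta_m,H_m)_{m\le M}$; fixed $u$, goal set $\mathcal Q$ and $\alpha\in(0,1)$.

**Output:** a beamformer $X$ with $\|X\|\le1$.

1. For all $\hat S$ and $v$ in $\alpha$-grids of their unit balls, run step 2 with $\mathcal U=\{0\}$.
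2. For each $\hat X$ in an $\alpha$-grid of the unit ball of $\mathcal U^G$, solve (7). If it is feasible, apply step 3 or step 4 to an optimal $W$.
3. If $\|W\|>\alpha$, take the eigenvectors of $W$ with eigenvalue at least $\alpha^2/2$, viewed as $N\times G$ matrices. Run step 2 on the span of $\mathcal U$ and their columns, unless the recursion depth exceeds $2/\alpha^2$.
4. If $\|W\|\le\alpha$, draw independent $R_1,\dots,R_\ell$ with $[R_j]\sim\mathcal N(0,W)$. Let $\mathcal V$ be the span of $\mathcal U$ and their columns. Add an $\alpha$-grid of the unit ball of $\mathcal V^G$ to the candidate list.
5. Return the candidate whose performance vector is nearest to $\mathcal Q$.

---

Each enlargement adds at most $2G/\alpha^2$ dimensions. Hence the subspace dimensions, the number of SDPs and the length of the list are bounded independently of $N$ and $M$. Distances to $\mathcal Q$ are needed only to constant accuracy, so a fixed finite table suffices for step 5.

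*Proposition 3.2:* For every $\delta>0$ there is an $\alpha>0$ with the following property. For every normalized instance and every $X^\star$ with $\|X^\star\|\le1$, there is a model such that

1) its planted vector is within $\delta$ of $U(X^\star)$;

2) for each of its Gaussian vectors, with probability at least $3/4$, some candidate $X$ has $U(X)$ within $\delta$ of that vector.

*Proof:* See Appendix A. ■

### C. Networks in which every beamformer sees Gaussian fading

For a Hermitian matrix $0\preceq\Pi\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$, let

$$h(\Pi)=\max_{\|b\|=\|b'\|=1}(b\otimes b')^H\Pi(b\otimes b').$$

We use the following theorem of Harrow and Montanaro [15], which is their two-prover protocol for 3-SAT after soundness amplification; see also [16].

**(HM)** *For every $\zeta>0$, a 3-CNF formula with $n$ clauses can be mapped in time $2^{\sqrt n\,\mathrm{polylog}\,n}$ to such a matrix $\Pi$, with $h(\Pi)\ge1-\zeta$ if the formula is satisfiable and $h(\Pi)\le\zeta$ otherwise.*

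Let $\psi$ be uniform on $\{1,\dots,p\}$. The centered simplex vertex $e_\psi-\mathbf 1/p$ has covariance $\Sigma=I/p-\mathbf 1\mathbf 1^T/p^2$. We call two random vectors *$\beta$-close* if they can be coupled at expected distance at most $\beta$.

*Lemma 3.3:* Fix $p\ge2$, $\ell\ge1$ and $\beta>0$. There are $\zeta>0$ and a polynomial-time map from $\Pi$ to a list of matrices in $\mathbb R^{p\times D}$ such that a uniformly chosen member $\Xi$ has the following properties.

1) $\mathbb E\,\Xi=0$, and $\mathbb E(\Xi x)(\Xi x')^T=\langle x,x'\rangle\Sigma$ for all $x,x'\in\mathbb R^D$.

2) If $h(\Pi)\ge1-\zeta$, then $\Xi x$ is $\beta$-close to $e_\psi-\mathbf 1/p$ for some unit vector $x$.

3) If $h(\Pi)\le\zeta$, then for all orthonormal $x_1,\dots,x_{\ell'}$ with $\ell'\le\ell$, the tuple $(\Xi x_1,\dots,\Xi x_{\ell'})$ is $\beta$-close to a tuple of independent $\mathcal N(0,\Sigma)$ vectors.

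*Proof:* See Appendix B. ■

Every centered law that is uniform on $p$ points is a linear image of the simplex law. The same linear map sends $\mathcal N(0,\Sigma)$ to its Gaussian copy. This lets us turn any model into a family of hard instances.

*Proposition 3.4:* Fix a model and $\delta>0$. There are $\zeta>0$ and a polynomial-time map from $\Pi$ to normalized instances such that

1) if $h(\Pi)\ge1-\zeta$, then some $X$ with $\|X\|\le1$ has $U(X)$ within $\delta$ of the planted vector;

2) if $h(\Pi)\le\zeta$, then every $X$ with $\|X\|\le1$ has $U(X)$ within $\delta$ of a Gaussian vector.

*Proof:* See Appendix C. ■

### D. Proof of Theorem 3.1

For the first part, suppose that $U(X^\star)\in\mathcal P$, and apply Proposition 3.2 with $\delta/2$. The resulting model has its planted vector in $\mathcal P^\delta$, so it has a Gaussian vector in $\mathcal Q$. With probability at least $3/4$, some candidate has performance within $\delta/2$ of that vector. Step 5 then returns a beamformer with performance in $\mathcal Q^\delta$.

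For the second part, take a model whose planted vector is in $\mathcal P$ and whose Gaussian vectors are all at distance at least $\delta$ from $\mathcal Q$. Compose (HM) with Proposition 3.4, applied with $\delta/3$. A satisfiable formula gives an instance with a performance vector in $\mathcal P^\delta$. An unsatisfiable formula gives an instance whose performance vectors are all at distance at least $2\delta/3$ from $\mathcal Q$. Running a polynomial-time algorithm that meets $(\mathcal P^\delta,\mathcal Q)$ and evaluating its output would decide satisfiability in time $2^{\sqrt n\,\mathrm{polylog}\,n}$. This contradicts randomized ETH.

Finally, if some polynomial-time algorithm meets $(\mathcal P^{2\delta},\mathcal Q)$, then $(\mathcal P^\delta,\mathcal Q^\delta)$ is Gaussian-attainable by the second part. The first part gives the last assertion. ■

## IV. Explicit Thresholds

### A. Admission control

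Our first example shows the effect of obtaining a single Gaussian law rather than a mixture.

*Corollary 4.1:* Fix $c\in(0,1]$ and $\delta>0$, and assume randomized ETH. No polynomial-time algorithm distinguishes networks in which some beamformer within the power budget serves a fraction at least $c-\delta$ of the receivers from networks in which none serves more than $e^{-1/c}+\delta$. This holds for one group, single-antenna receivers and perfect channel knowledge. In particular, the maximum number of served receivers has no polynomial-time constant-factor approximation.

*Proof:* Take $n_0=0$, $n_1=1$ and $X_1=1$. Let $Z$ be zero with probability $1-c$, and otherwise uniform on $\{\pm1,\pm\mathrm i\}/\sqrt c$. The received signals in (6) are then $\mathcal{CN}(0,s)$ with $s\le1$.

Declare a receiver served when $|Y|^2\ge(1-\beta)/c$. Choose continuous $u_1,u_2$ with values in $[0,1]$ that bound this indicator from below and above, with $u_1=1$ at $|Y|^2=1/c$ and $u_2=0$ for $|Y|^2\le(1-2\beta)/c$. The planted value of $u_1$ is $c$, while every Gaussian value of $u_2$ is at most $e^{-(1-2\beta)/c}$. Apply (HM) and Proposition 3.4, with $\beta$ small. The last claim follows because $e^{-1/c}/c\to0$ as $c\to0$. ■

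### B. Exactly feasible instances of problem (1)

Theorem 3.1 allows a small perturbation of the promise, so it does not address instances known to satisfy every constraint of (1). We treat them separately, with no normalization and no bound on $r$. The relaxation of [1] asks for $t>0$ and a Hermitian $W\succeq0$ with $\operatorname{tr}W=t^2$ and

$$
\begin{aligned}
\sqrt{\operatorname{tr}(H_m^HWH_m)}-\epsilon_mt&\ge\sigma_m\sqrt{\tau_m},&&m\in\mathcal M_s,\\
\sqrt{\operatorname{tr}(H_m^HWH_m)}+\epsilon_mt&\le\sqrt{\eta_m},&&m\in\mathcal M_p.
\end{aligned}\tag{8}
$$

Scaling $w$ up preserves the secondary constraints. Hence, given a power budget at which (1) is feasible, a geometric grid in $t$ finds such a pair in polynomial time, at the cost of a factor $1+\delta$ in the optimal power and in the $\eta_m$.

Fix $\kappa\ge2$. Let $f_s(w)$ be the fraction of secondary constraints in (1) that $w$ satisfies. Let $f_p(w)$ be the fraction of primary receivers whose worst-case interference exceeds $\kappa\eta_m$.

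*Proposition 4.2:*

1) If $(W,t)$ satisfies (8) and $w\sim\mathcal{CN}(0,W)$, then

$$\mathbb E\|w\|^2=t^2,\qquad\mathbb Ef_s(w)\ge1/e,\qquad\mathbb Ef_p(w)\le e^{-\kappa}.$$

2) For every $\delta>0$, it is NP-hard to distinguish instances of (1) that have a feasible point of unit power from instances in which every $w$ satisfies

$$f_s(w)\le\|w\|^2/e+\delta,\qquad f_p(w)\ge f_s(w)^\kappa-\delta(1+\|w\|^2).\tag{9}$$

This holds already for $r=1$ and $\epsilon_m=0$.

*Proof:* See Appendix D. The second part is an application of the reduction in [11], [12]. ■

Suppose that a polynomial-time sampler has mean power at most the optimum of (1) on all feasible instances. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot improve $1/e$ by a constant, and it cannot keep $1/e$ while improving $e^{-\kappa}$ by a constant. Indeed, by Jensen's inequality, its output would otherwise violate (9) with constant probability for small $\delta$. In this sense the sampling step of [1] is optimal.

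## V. Conclusion

We have characterized, under randomized ETH and up to arbitrarily small additive errors, the efficiently attainable guarantees for robust multi-group beamforming with averaged bounded utilities. For normalized channels and fixed numbers of groups, receive antennas and types, they are attained by SDP relaxation, Gaussian sampling and a search in constant dimension. The reduction in Proposition 3.4 runs in polynomial time, so any stronger hardness result for the gap problem in (HM) transfers directly. We have not extended the theorem to growing $G$ or $r$, or to a separate hard constraint at every receiver.

## Appendix

### A. Proof of Proposition 3.2

Constants in $O(\cdot)$ depend only on $r$, $G$ and $J$.

*Step 1: A branch that reaches step 4.* Choose $\hat S$ and $v$ within $\alpha$ of $X^{\star H}X^\star$ and $U(X^\star)$. At a subspace $\mathcal U$ with orthogonal projector $P$, choose $\hat X$ within $\alpha$ of $PX^\star$ and of no larger norm.

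Put $X^\perp=(I-P)X^\star$. By (3), $\|H_m^HX^\perp\|\le\sqrt M$. Let $\bar x=[X^\perp]$ and $W^\circ=\bar x\bar x^T$, and let $\mu_m$ be the point mass at a nearest grid point to $H_m^HX^\perp$. This point is feasible for (7). In the Gram constraint, $\hat X$ contributes an error of at most $2\alpha$ and $\hat S$ at most $\alpha$. The moment constraints hold by the choice of mesh. In the last constraint, each of $\hat X$, $\mathcal Z$, $\hat S$ and $v$ contributes at most $\alpha$, where (3) is used for $\hat X$.

Let $W$ be optimal, and suppose that $\|W\|>\alpha$. First-order optimality against $W^\circ$ gives

$$[X^\perp]^TW[X^\perp]\ge\|W\|^2>\alpha^2.$$

Eigenvalues below $\alpha^2/2$ contribute at most $\alpha^2/2$ to the left side, and no eigenvalue exceeds one. So the projection of $[X^\perp]$ onto the remaining eigenvectors has squared norm greater than $\alpha^2/2$. Step 3 therefore increases $\|PX^\star\|^2$ by more than $\alpha^2/2$.

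After fewer than $2/\alpha^2$ enlargements, this branch reaches a solution $(\bar x,W,\mu_m)$ with $\|W\|\le\alpha$. Fix that solution. It does not depend on the Gaussian samples.

*Step 2: The model.* For a family $Y=(Y_m)$ of random matrices, write

$$|Y|_*=\Big(\frac1M\sum_m\mathbb E\|Y_m\|^2\Big)^{1/2}.$$

Let $Z_m\sim\mu_m$ and $\tilde Z_m=Z_m-\mathbb EZ_m$. Since $\|\bar x\|^2\le\|W\|_{\rm op}\le\alpha$, (3) and (7) give $|\mathbb EZ|_*^2=O(\alpha)$. Hence the covariance of $[\tilde Z_m]$ differs from $A_mWA_m^T$ by $O(\alpha)$ in trace norm, on average over $m$.

Let $[R]\sim\mathcal N(0,W)$, so that $\mathbb ER^HR=\mathcal S(W)$. The Powers–Størmer inequality states that $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|_{\rm tr}$ for $A,B\succeq0$. It allows us to couple $H_m^HR$ with a Gaussian copy $\tilde\Gamma_m$ of $\tilde Z_m$, separately for each $m$, so that

$$|\tilde\Gamma-H^HR|_*=O(\alpha^{1/2}).\tag{10}$$

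By (3) and (10), every matrix $C$ with $G$ rows satisfies

$$|\tilde ZC|_*=|\tilde\Gamma C|_*\le\big(\operatorname{tr}C^H\mathcal S(W)C\big)^{1/2}+O(\alpha^{1/2})\|C\|_{\rm op}.\tag{11}$$

Let the diagonal matrix $\Lambda$ contain the eigenvalues of $\mathcal S(W)$ that are at least $\sqrt\alpha$. Let $V$ contain corresponding orthonormal eigenvectors, and put $\Psi=V\Lambda^{-1/2}$. Then $\Psi^H\mathcal S(W)\Psi=I$ and $\|\Psi\|_{\rm op}\le\alpha^{-1/4}$. By (11), there is $\rho=1-O(\alpha^{1/4})$ such that $|\rho\tilde Z\Psi c|_*\le\|c\|$ for every vector $c$.

Let the columns of $B$ be an orthonormal basis of $\mathcal U$. Define a model by the triples

$$(\theta_m,\ H_m^HB,\ \rho\tilde Z_m\Psi),\qquad m=1,\dots,M,$$

and by $X_0=B^H\hat X$ and $X_1=\Lambda^{1/2}V^H$. Conditions (4) follow from (3), the choice of $\rho$, and $\operatorname{tr}\Lambda\le\operatorname{tr}W$.

We have $\Psi X_1=VV^H$. Applying (11) to $VV^H$ and to $I-VV^H$ gives

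$$|\rho\tilde Z\Psi X_1-Z|_*=O(\alpha^{1/4}).$$

Also, $X_0^HX_0+X_1^HX_1$ is within $O(\sqrt\alpha)$ of $\hat S$. By the last constraint of (7), the planted vector is within $O(\alpha^{1/4})$ of $v$, and hence of $U(X^\star)$.

*Step 3: Realizing a Gaussian vector.* Fix $C_0,\dots,C_\ell$ as in (6). Put $S_C=\sum_{j=0}^\ell C_j^HC_j$ and

$$X=BC_0+\sum_{j=1}^\ell R_j\Psi C_j\in\mathcal V^G,\qquad\phi(X)=\frac1M\sum_mu(\theta_m,H_m^HX,S_C).$$

Then $\mathbb EX^HX=S_C$. Applying (10) independently for each $j$ shows that $\mathbb E\phi(X)$ is within $O(\alpha^{1/4})$ of the Gaussian vector (6).

The matrix $X$ is an affine function of a standard Gaussian vector. By Cauchy–Schwarz, its Lipschitz constant is at most $\|W\|_{\rm op}^{1/2}\|\Psi\|_{\rm op}\le\alpha^{1/4}$. The map $\phi$ is 1-Lipschitz by (3), and each real coordinate of $X^HX$ has gradient of norm at most $2\|X\|$. The Gaussian Poincaré inequality thus gives

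$$\mathbb E\|\phi(X)-\mathbb E\phi(X)\|^2+\mathbb E\|X^HX-S_C\|^2=O(\sqrt\alpha).$$

With probability at least $3/4$, both deviations are $O(\alpha^{1/4})$. In that event $\|X\|\le1+O(\alpha^{1/4})$, so some candidate $X'$ is within $O(\alpha^{1/4})$ of $X$. Its performance $U(X')$ is within $O(\alpha^{1/4})$ of (6). Taking $\alpha$ small proves both claims. ■

### B. Proof of Lemma 3.3

We choose a degree $K$, then a moment order $q\ge2$, and finally $\zeta$. All three depend only on $p$, $\ell$ and $\beta$.

*Step 1: A real symmetric form of (HM).* Let $\mathcal E$ be the real Euclidean space of Hermitian matrices on $\mathbb C^d\otimes\mathbb C^d$. Identify $\mathcal E\otimes\mathcal E$ with the Hermitian matrices on $(\mathbb C^d)^{\otimes4}$. Let $\Pi_{14}$ act as $\Pi$ on the first and fourth factors, and put

$$\Omega(T)=\tfrac12(\Pi_{14}T+T\Pi_{14}).$$

This operator is self-adjoint, and $\langle T,\Omega T\rangle=\operatorname{tr}(\Pi_{14}T^2)$ shows that $0\preceq\Omega\preceq I$. For unit $a,a'\in\mathcal E$,

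$$\langle a\otimes a',\Omega(a\otimes a')\rangle=\operatorname{tr}\big(\Pi(\varrho\otimes\varrho')\big)\le h(\Pi),\tag{12}$$

where $\varrho$ and $\varrho'$ are partial traces of the density matrices $a^2$ and $a'^2$. Equality holds when $a=a'$ is the projector onto an optimal $b\otimes b'$.

*Step 2: Subspaces of symmetric tensors.* Put $\mathcal L_1=\mathcal E$. For $k\ge2$, consider the quadratic form $\langle T,(I-\Omega_{12})T\rangle$ on $\operatorname{Sym}^k(\mathcal E)$, where the subscripts name the slots on which $\Omega$ acts. Let $\mathcal L_k$ be the span of its eigenvectors with eigenvalue at most $\sqrt\zeta$.

If $h(\Pi)\ge1-\zeta$, the form is at most $\zeta$ at $a^{\otimes k}$, for the unit vector $a$ attaining equality in (12). Hence

$$\operatorname{dist}(a^{\otimes k},\mathcal L_k)\le\zeta^{1/4}\quad\text{for all }k.\tag{13}$$

Suppose instead that $h(\Pi)\le\zeta$. Take unit tensors $T\in\mathcal L_k$, $T'\in\mathcal E^{\otimes s}$ and $T''\in\mathcal E^{\otimes(k-s)}$ with $0<s<k$, and write $\Omega'=\Omega_{1,s+1}$. Summing (12) over the fibers of $T'$ and $T''$ along their first slots gives

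$$\|\Omega'(T'\otimes T'')\|^2\le\langle T'\otimes T'',\Omega'(T'\otimes T'')\rangle\le\zeta.$$

The symmetry of $T$ gives $\|(I-\Omega')T\|^2\le\sqrt\zeta$. Therefore

$$|\langle T,T'\otimes T''\rangle|\le\zeta^{1/2}+\zeta^{1/4}\le2\zeta^{1/4}.\tag{14}$$

In other words, every *flattening* of $T$, meaning the matrix obtained by splitting its slots into two nonempty sets, has spectral norm at most $2\zeta^{1/4}$.

*Step 3: The matrix $\Xi$.* We use standard facts about Hermite expansions [21]. Let $I_k$ be the linear isometry from symmetric $k$-tensors to functions of a standard Gaussian vector $g$ that is determined by

$$I_k(b^{\otimes k})(g)=\mathrm{He}_k(\langle b,g\rangle)/\sqrt{k!},\qquad\|b\|=1.$$

The ranges of the $I_k$, $k\ge1$, are mutually orthogonal, and their closed span is the space of centered square-integrable functions.

For $\gamma\sim\mathcal N(0,I_p)$, let $\psi(\gamma)$ be the index of its largest coordinate, and expand

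$$\mathbf 1\{\psi(\gamma)=l\}-1/p=\sum_{k\ge1}I_k(f_{lk})(\gamma).$$

For each $k$, the Gram matrix of $f_{1k},\dots,f_{pk}$ is invariant under permutations and has zero row sums. It therefore equals $\omega_k\Sigma$ for some $\omega_k\ge0$, and $\sum_k\omega_k=1$. Discard the degrees with $\omega_k=0$, and put $\hat f_{lk}=f_{lk}/\sqrt{\omega_k}$.

For $f\in\operatorname{Sym}^k(\mathbb R^p)$ and $T\in\operatorname{Sym}^k(\mathcal E)$, let $f\boxtimes T\in\operatorname{Sym}^k(\mathbb R^p\otimes\mathcal E)$ be their tensor product with corresponding slots paired. Let $g$ be standard Gaussian in $\mathbb R^p\otimes\mathcal E$. For a tuple $x=(T_k)_{k\le K}$ of symmetric tensors, define

$$(\Xi x)_l=\sum_{k\le K}I_k(\hat f_{lk}\boxtimes T_k)(g).\tag{15}$$

Property 1 holds for all such tuples, by the isometry and orthogonality just recalled. The matrix in the lemma is the restriction of (15) to $\mathbb R^D\cong\bigoplus_{k\le K}\mathcal L_k$.

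*Step 4: A finite list.* By the averaging set theorem [22], for every sufficiently large $Q$ there are $Q$ real numbers whose uniform distribution has the first $qK$ moments of $\mathcal N(0,1)$. Fix a power of two $Q$ with this property.

Replace the coordinates of $g$ by $qK$-wise independent variables that are uniform on these numbers. Random polynomials of degree less than $qK$ over a field of characteristic two give a uniform sample space of size $d^{O(qK)}$. All moments of $g$ of degree at most $qK$ are unchanged. Hence so are all moments of $\Xi$ of degree at most $q$, and property 1 persists.

*Step 5: Property 2.* Put $x^\circ=(\sqrt{\omega_k}\,a^{\otimes k})_{k\le K}$, and view $g$ as a linear map from $\mathcal E$ to $\mathbb R^p$. The identity

$$I_k(f\boxtimes a^{\otimes k})(g)=I_k(f)(ga)$$

holds for $f=b^{\otimes k}$, and hence for all $f$ by linearity. Thus $\Xi x^\circ$ is the degree-$K$ truncation of $e_{\psi(\gamma)}-\mathbf 1/p$, evaluated at $\gamma=ga$.

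For Gaussian $\gamma$, the mean square truncation error is at most $\sum_{k>K}\omega_k$. On the finite list, $ga$ has the moments of $\mathcal N(0,I_p)$ up to order $qK$. For fixed $K$, the method of moments shows that the law of the truncation approaches its law under Gaussian input as $q\to\infty$. This is uniform in $a$ and $d$, since only the moments of $ga$ are used. Second moments are bounded, so the convergence also holds in the coupling distance.

By (13), some unit $x\in\mathbb R^D$ satisfies $\|x-x^\circ\|\le2\zeta^{1/4}+\sum_{k>K}\omega_k$. Property 1 gives $\mathbb E\|\Xi(x-x^\circ)\|^2\le\|x-x^\circ\|^2$. Choosing $K$ large, then $q$ large, and then $\zeta$ small proves property 2.

*Step 6: Property 3.* Consider a mixed moment of order at most $q$ of the coordinates of $\Xi x_1,\dots,\Xi x_{\ell'}$. By Step 4, it may be computed with Gaussian $g$. It is a sum of boundedly many terms $\mathbb E\prod_\nu I_{k_\nu}(h_\nu)$, where each $h_\nu$ has the form $\hat f_{lk}\boxtimes T$ with $T\in\mathcal L_k$ and $\|T\|\le1$. Thus $\|h_\nu\|\le1$. Each flattening of $h_\nu$ is a Kronecker product of flattenings, so by (14) its spectral norm is at most $2\zeta^{1/4}$.

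The diagram formula [21] expresses each term as $\prod_\nu(k_\nu!)^{-1/2}$ times a sum of full contractions. The sum runs over the perfect matchings of all slots in which no two slots of the same tensor are matched. Call two tensors *neighbors* if the matching joins them. The matchings in which each tensor has exactly one neighbor contribute precisely the moment of a Gaussian vector with the same covariance.

In any other matching, some tensor $h$ has two distinct neighbors. Let $h'$ be one of them. Contract all tensors other than $h$ and $h'$ into a single tensor $h''$. Merging two tensors along all their common indices gives a tensor whose norm is at most the product of their norms, so $\|h''\|\le1$. Let $\iota$ range over the values of the indices shared by $h'$ and $h''$. The full contraction has absolute value

$$\Big|\sum_\iota\langle h,h'_\iota\otimes h''_\iota\rangle\Big|\le2\zeta^{1/4}\sum_\iota\|h'_\iota\|\,\|h''_\iota\|\le2\zeta^{1/4}.$$

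By property 1, all mixed moments of order at most $q$ are therefore within $O_{q,K}(\zeta^{1/4})$ of those of independent $\mathcal N(0,\Sigma)$ vectors. This bound is independent of $d$ and of the $x_j$. A Gaussian law is determined by its moments, and second moments are bounded. Taking $q$ large and then $\zeta$ small proves property 3. ■

### C. Proof of Proposition 3.4

Realize each $Z_i$ as a function on $[0,1]$, and replace it by its conditional expectation on $p$ equal intervals. It remains centered, and (4) persists by Jensen's inequality. For large $p$, the change is small in mean square. Taking a Gaussian copy of the pair formed by the old and new matrices shows that their Gaussian copies are equally close. Hence (5) and (6) change by a uniformly small amount. We may thus assume that $Z_i$ is uniform on a list $z_{i1},\dots,z_{ip}$ with zero sum.

Put $z_i(\xi)=\sum_l\xi_lz_{il}$ for $\xi\in\mathbb R^p$. Then $z_i(e_\psi-\mathbf 1/p)$ has the law of $Z_i$, and $z_i(\xi)$ is a Gaussian copy of $Z_i$ when $\xi\sim\mathcal N(0,\Sigma)$.

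Apply Lemma 3.3, and set $N=n_0+Dn_1$. For each $i$ and each $\Xi$ in the list, create a receiver of type $\theta_i$ with

$$H_{i,\Xi}^H=\Big[\,F_i\quad\sum_{l=1}^p(e_l^T\Xi)\otimes z_{il}\,\Big].$$

The last $Dn_1$ rows of any $X$ form an element of $\mathbb R^D\otimes_{\mathbb R}\mathbb C^{n_1\times G}$. A real singular value decomposition writes them as $\sum_{j=1}^{\ell'}x_j\otimes C_j$, with orthonormal real $x_j$ and $\ell'\le2n_1G\le\ell$. Let $C_0$ consist of the first $n_0$ rows. Then

$$H_{i,\Xi}^HX=F_iC_0+\sum_{j=1}^{\ell'}z_i(\Xi x_j)C_j,\qquad X^HX=\sum_{j=0}^{\ell'}C_j^HC_j.\tag{16}$$

For each $i$, property 1 shows that the matrices $z_i(\Xi x_j)$ are centered and uncorrelated, with the covariance of $Z_i$. By (4), the average of $\|H_{i,\Xi}^HX\|^2$ is at most $\|X\|^2$. So the instance is normalized.

If $h(\Pi)\ge1-\zeta$, take $C_0=X_0$, $C_1=X_1$ and $\ell'=1$, with $x_1$ the vector from property 2. By (16), $U(X)$ is within $O(\beta)$ of (5). If $h(\Pi)\le\zeta$, property 3 and (16) put $U(X)$ within $O(\beta)$ of (6), for every $X$ with $\|X\|\le1$. The implied constants depend only on the lists $(z_{il})$, so we can choose $\beta$ accordingly.

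Finally, shrinking the channels slightly and rounding them to rational numbers preserves the normalization and changes $U$ by an arbitrarily small amount. ■

### D. Proof of Proposition 4.2

(1) The identity for the mean power is immediate. A Hermitian form in $w$ has the law of $\sum_i\lambda_iE_i$, where the $\lambda_i$ are real and the $E_i$ are independent unit exponentials. We use two known facts. Such a sum is log-concave, so it is at least its mean with probability at least $1/e$ (Grünbaum's inequality; see [23]). If $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$, it exceeds any $\kappa\ge2$ with probability at most $e^{-\kappa}$ [24].

We omit the index $m$. For a secondary receiver, put $b=\sigma\sqrt\tau$. Cauchy–Schwarz gives

$$(b+\epsilon\|w\|)^2\le(b+\epsilon t)\big(b+\epsilon\|w\|^2/t\big).$$

The difference between $\|H^Hw\|^2$ and the right side is a Hermitian form plus a constant, and its mean is nonnegative by (8). It is therefore nonnegative with probability at least $1/e$, and then the robust constraint holds.

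For a primary receiver, put $a=\sqrt{\operatorname{tr}(H^HWH)}$. Similarly,

$$(\|H^Hw\|+\epsilon\|w\|)^2\le(a+\epsilon t)\big(\|H^Hw\|^2/a+\epsilon\|w\|^2/t\big),$$

where the first quotient is omitted if $a=0$. The right side is a positive semidefinite form with mean $(a+\epsilon t)^2\le\eta$. It exceeds $\kappa\eta$ with probability at most $e^{-\kappa}$.

(2) We use the reduction of [12, Sec. 3.1, Lemmas 3.2 and 3.3], applied to the identity map from $\ell_2$ to $\ell_4$. It gives the following statement. For every $\zeta>0$ there is a constant $\nu$ such that, given a finite set $V$ and a rational subspace $\mathcal H\subseteq(\mathbb C^\nu)^V$ with norm $\|w\|^2=\mathbb E_v\|w_v\|^2$, it is NP-hard to distinguish two cases:

- some $w\in\mathcal H$ has a standard basis vector in every block;
- every $w\in\mathcal H$ satisfies $\mathbb E_v\|w_v\|_4\le\zeta\|w\|$.

Use $\mathcal H$ as the beamformer space. Rational data are obtained by composing the channels with the orthogonal projector onto $\mathcal H$ and rescaling the thresholds. For each $v\in V$ and $z\in\{\pm1,\pm\mathrm i\}^\nu$, create one secondary and one primary receiver with signal $z^Tw_v$, and set $\sigma^2\tau=\eta=1$. In the first case, all signals have modulus one, so (1) is feasible at unit power.

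Consider the second case. The inequalities (9) are trivial when $\|w\|^2>L:=\max\{e,1/\delta\}$, so assume that $\|w\|^2\le L$. By Markov's inequality, all but a fraction $\sqrt{\zeta L}$ of the blocks satisfy $\|w_v\|_\infty\le\sqrt\zeta$. Put $s_v=\|w_v\|^2$. For these blocks and $y\in\{1,\kappa\}$,

$$\Pr_z\big(|z^Tw_v|^2\ge y\big)=e^{-y/s_v}+o(1)$$

uniformly as $\zeta\to0$, where $e^{-y/0}=0$. The same holds with strict inequality. Indeed, if $s_v\le\sqrt\zeta$, both the probability and the exponential are at most $\sqrt\zeta$. Otherwise $\|w_v\|_\infty/\|w_v\|\le\zeta^{1/4}$, and the Lindeberg central limit theorem applies.

Consequently,

$$f_s(w)=\mathbb E_ve^{-1/s_v}+o(1),\qquad f_p(w)=\mathbb E_ve^{-\kappa/s_v}+o(1).$$

For small $\zeta$, the first inequality in (9) follows from $e^{-1/s}\le s/e$, and the second from Jensen's inequality. ■
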